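\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{The Failure Probability of Locally Adaptive Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive adaptive quadrature splits an interval into $k$ parts whenever a local error estimate exceeds the tolerance $\tau$, and hands each part the tolerance $\rho\tau$.
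Fisher, Oates, Powell and Teckentrup bounded from below the probability that the adaptive trapezoidal method misses its tolerance on a Brownian integrand.
Their bound, however, is $O(\tau)$ and so leaves open whether the method is reliable at small tolerances.
This paper makes three contributions.
First, for any local rule with a linear error estimate of order $p\ge2$, and Gaussian integrands of smoothness $s<p$, we determine the asymptotic failure probability for every $k$ and $\rho$; it tends to zero if and only if $k^{-(s+1)}<\rho<k^{-1}$.
Second, at the standard choice $\rho=k^{-1}$ we find the asymptotic law of the error, which has Cauchy-type tails.
Third, we evaluate this law: with bisection, the adaptive trapezoidal method fails on between $32.0\%$ and $32.6\%$ of Brownian paths at every sufficiently small tolerance.
\end{abstract}

\section{Introduction}

We study methods that are given a continuous function $f$ and a tolerance $\tau>0$, and are asked to compute
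\[
I(f):=\int_0^1 f(x)\dd x
\]
to within $\tau$.
A \emph{locally adaptive} method estimates its own error on each subinterval and refines those on which the estimate is too large.
The estimate may be small by accident, in which case refinement stops too early.
When $f$ is drawn from a prior, as in Bayesian cubature, this raises a precise question: what is the probability $F(\tau)$ that the method does not return an answer within $\tau$ of $I(f)$?
Earlier work relevant to this question falls into three groups.

\paragraph{Deterministic Analysis:}
The danger of accidentally small estimates has long been recognised \cite{OS,LK}; see the review \cite{Gonnet}.
Integrands that defeat standard routines are constructed in \cite{Clancy}.
In the other direction, asymptotic guarantees are available for adaptive Simpson quadrature when the fourth derivative has constant sign \cite{Plaskota}.
Such results concern individual integrands and do not say how likely failure is.

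\paragraph{Average-Case Analysis:}
The errors of linear rules and of optimal methods under Gaussian measures are well understood \cite{TWW,Ritter}.
Gao \cite{Gao} derived conditional average error criteria for automatic integration and related them to the heuristic criteria used in practice.
Our concern is instead the global error of a fixed recursive method, which is a non-linear and discontinuous functional of $f$.

\paragraph{Bayesian Cubature:}
The trapezoidal rule is the posterior mean of $I(f)$ under a Wiener prior \cite{Diaconis}.
See \cite{MK} for a recent survey of Bayesian cubature and \cite{WKH} for a recent method based on adaptive splitting.
The work closest to ours is that of Fisher, Oates, Powell and Teckentrup \cite{FOPT}, who asked whether the adaptive trapezoidal method, \texttt{AdapTrap}, also has a Bayesian interpretation.
For a Wiener prior and an even number $k$ of subintervals per split, their Proposition 3.1 states that
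\begin{equation}\label{eq:old}
F(\tau)>\erf(c\tau)\,[1-\erf(\sqrt3\,c\tau)]
\end{equation}
for a constant $c>0$.
The right-hand side is the probability of stopping wrongly at the very first step, and is $O(\tau)$.
They also showed that the expected cost is infinite for small $\tau$ if the tolerance shrinks by a factor $\rho\le k^{-3/2}$ per step, and for $k=2$ they quantified non-termination in that regime.
We know of no later improvement of \eqref{eq:old}.

\paragraph{Outline:}
Section \ref{sec:background} describes the methods and priors considered.
Section \ref{sec:main} replaces \eqref{eq:old} by sharp asymptotics, and removes the restrictions to the trapezoidal rule, the Wiener prior and even $k$.
Section \ref{sec:assess} evaluates the results for \texttt{AdapTrap}.
Proofs are in the appendices.

\section{Background}\label{sec:background}

We define the class of methods in Section \ref{sec:methods} and the class of priors in Section \ref{sec:priors}.
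Working on $[0,1]$ loses nothing, by an affine change of variable.

\subsection{Recursive Adaptive Quadrature}\label{sec:methods}

\paragraph{Notation}
For a finite signed measure $\mu$ write $\mu(g)=\int g\dd\mu$ and $\hat\mu(\omega)=\int e^{-\ii\omega x}\dd\mu(x)$.
Let $\cM_p$ be the set of such measures on $[0,1]$ that annihilate polynomials of degree less than $p$.
Fix an integer $k\ge2$ and put $h_q=k^{-q}$.
The \emph{cells} of depth $q\ge 0$ are the intervals $[(i-1)h_q,ih_q]$, $1\le i\le k^q$, and they form the set $\cJ_q$.
The \emph{ancestors} of a cell are the cells that strictly contain it.
A measure $\mu$ is transferred to the cell $J=[x,x+h]$ by
\[
\mu_J(g):=h\int g(x+ht)\dd\mu(t),
\]
and we also write $\mu_J$ for the random variable $\mu_J(f)$.
Throughout, $Z\sim\mathcal N(0,1)$, and $\V$, $\Cov$, $\sd$ denote variance, covariance and standard deviation.
The constants $c,C>0$ may change from line to line and may depend on the method and the prior, but not on $\tau$ or on cells.
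We write $a\asymp b$ for $cb\le a\le Cb$.

\medskip
A \emph{scheme of order} $p\ge2$ is a pair of finitely supported signed measures on $[0,1]$, a rule $Q$ and an error estimate $\Delta\ne0$, such that $\Delta$ and the remainder $R:=I-Q$ belong to $\cM_p$.
Given $\rho>0$, a cell $J\in\cJ_q$ \emph{passes} if
\[
|\Delta_J|<\tau\rho^q .
\]
The method starts at $[0,1]$.
If the current cell $J$ passes, it returns $Q_J$.
Otherwise it calls itself on the $k$ children of $J$ and adds the results.
The visited cells form a full $k$-ary tree, whose leaves are the passing cells with no passing ancestor.
The error is
\[
\epsilon:=\sum_{J\text{ a leaf}}R_J
\]
if the tree is finite.
As in \cite{FOPT} we set $\epsilon:=\infty$ otherwise, and we study $F(\tau):=\Prob(|\epsilon|>\tau)$.

Let $T_m$ be the composite trapezoidal rule with $m$ panels.
Then \texttt{AdapTrap} is the scheme $Q=T_{2m}$, $\Delta=T_{2m}-T_m$, of order $2$.
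Adaptive Simpson quadrature, with or without extrapolation, has order $4$.
The Gauss--Kronrod $(7,15)$ pair, with the difference of the two rules as estimate, has order $14$.

\subsection{Gaussian Priors}\label{sec:priors}

Let $f$ be a centred Gaussian process with continuous paths.
Given a scheme of order $p$, we say that $f$ has \emph{smoothness} $s\in(0,p)$ if
\begin{equation}\label{eq:A}
c\int_\R\frac{|\hat\mu(\omega)|^2}{(1+\omega^2)^{s+1/2}}\dd\omega
\;\le\;\V[\mu(f)]\;\le\;
C\int_\R\frac{|\hat\mu(\omega)|^2}{|\omega|^{2s+1}}\dd\omega
\qquad\text{for all }\mu\in\cM_p .
\end{equation}
Neither stationarity nor a Markov property is assumed.
Since $\V[\mu(f)]$ is the squared norm of $\mu$ in the dual of the reproducing kernel Hilbert space, \eqref{eq:A} holds whenever that space is norm-equivalent to the Sobolev space $H^{s+1/2}([0,1])$.

The following examples have $\V[\mu(f)]=\int|\hat\mu|^2S\dd\omega$ on $\cM_p$, and so satisfy \eqref{eq:A} when $s<p$:
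\begin{itemize}
\item the Mat\'ern process of order $s$, with $S(\omega)\propto(\omega_0^2+\omega^2)^{-s-1/2}$;
\item fractional Brownian motion with Hurst index $s$, and the $r$-fold integrated Wiener process with $s=r+\frac12$, both with $S(\omega)\propto|\omega|^{-2s-1}$;
\item the priors of \cite[Proposition 3.1]{FOPT}, whose conditional means are piecewise linear interpolants. On $\cM_2$ these agree with a multiple of the Wiener process, so $s=\frac12$.\footnote{Let $g(x)=f(x)-(1-x)f(0)-xf(1)$ and $0<x<y<1$. Conditioning on the nodes $\{0,y,1\}$ and on $\{0,x,1\}$ gives $\Cov[g(x),g(y)]=\frac xy\V[g(y)]=\frac{1-y}{1-x}\V[g(x)]$. Hence $\Cov[g(x),g(y)]=\lambda x(1-y)$, the covariance of a Brownian bridge. As in \cite{FOPT}, we exclude the trivial case $\lambda=0$.}
\end{itemize}

Our results involve the prior through
\[
\sigma_J:=\sd(\Delta_J),\qquad v_J:=\sd(R_J\mid\Delta_J),\qquad
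\alpha_J:=\sqrt{\frac2\pi}\,\frac{\tau\rho^q}{\sigma_J}\qquad(J\in\cJ_q).
\]
When $\alpha_J$ is small it approximates the probability that $J$ passes, and $v_J$ is the size of the error that is then committed.
We call $f$ \emph{regular} if there are $\sigma,\kappa>0$ such that, uniformly over $J\in\cJ_q$,
\begin{equation}\label{eq:B}
\sigma_J/h_q^{s+1}\to\sigma,\qquad v_J/h_q^{s+1}\to\kappa\sigma\qquad(q\to\infty).
\end{equation}
All the listed examples are regular.
Indeed, for them $\V[\mu_J]/h^{2s+2}=\int|\hat\mu(u)|^2h^{-2s-1}S(u/h)\dd u$, which by dominated convergence tends to a fixed multiple of $\int|\hat\mu(u)|^2|u|^{-2s-1}\dd u$.
In particular, their constant $\kappa$ depends only on $s$ and the scheme.

\section{How Often Does Adaptive Quadrature Fail?}\label{sec:main}

Our main result covers every value of $\rho$.
It is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
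Fix a scheme of order $p\ge2$, an integer $k\ge2$ and $\rho=k^{-\theta}$ with $\theta\in\R$.
Let $f$ have smoothness $s\in(0,p)$.
If $\theta<s+1$, the method terminates almost surely.
As $\tau\to0$ the following hold.
\begin{enumerate}
\item[(i)] If $\theta<1$, then $F(\tau)\to1$.
\item[(ii)] If $\theta=1$, then for every $\xi\in\R$
\begin{equation}\label{eq:cf}
\E\big[e^{\ii\xi\epsilon/\tau}\big]=e^{-\Psi_\tau(\xi)}+o(1),\qquad
\Psi_\tau(\xi):=\sum_J\alpha_J\Big(1-e^{-\xi^2v_J^2/(2\tau^2)}\Big),
\end{equation}
the sum being over all cells.
Moreover $0<\liminf F(\tau)\le\limsup F(\tau)<1$ and, with constants independent of $t\ge1$,
\begin{equation}\label{eq:tails}
\frac ct\le\liminf\Prob(|\epsilon|>t\tau)\le\limsup\Prob(|\epsilon|>t\tau)\le\frac Ct .
\end{equation}
\item[(iii)] If $1<\theta<s+1$, then
\[
F(\tau)=(1+o(1))\sum_J\alpha_J\,\Prob(v_J|Z|>\tau)\;\asymp\;\tau^{(\theta-1)/(s+1)} .
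\]
\item[(iv)] If $\theta\ge s+1$, then the probability of termination is $\asymp\tau$, and $1-F(\tau)\asymp\tau^2$.
\end{enumerate}
\end{thm}

Thus $F(\tau)\to0$ exactly when $k^{-(s+1)}<\rho<k^{-1}$.
The standard choice $\rho=k^{-1}$, for which the local tolerances add up to $\tau$, lies just outside this range, whatever the scheme and whatever $s<p$.
In the setting of \cite{FOPT}, the theorem raises the lower bound \eqref{eq:old} from order $\tau$ to a positive constant at the standard choice.
For every other fixed $\rho$ it gives at least $F(\tau)\ge c\tau^{1/3}$ for small $\tau$, so \eqref{eq:old} is never of the right order.

The threshold has a simple explanation.
On a cell of length $h$, both the estimate and the true error have size $h^{s+1}$.
A single wrong acceptance therefore matters once $h^{s+1}$ is about $\tau$.
There are $h^{-1}$ cells of that length and each passes with probability about $h^\theta$, so about $h^{\theta-1}$ of them pass.
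At $\theta=1$ the difficulty lies in the smaller cells.
Each of roughly $\log(1/\tau)$ further levels contributes absolute errors that total about $\tau$, and one must show that these cancel.
The independence on which \cite{FOPT} relies is not available for general priors.

For regular priors the law at $\theta=1$ is explicit.
Put $L:=(s+1)\log k$ and, for $u,t>0$,
\[
\psi_u(\xi):=\sqrt{\frac2\pi}\sum_{j\in\mathbb Z}\frac{1-\exp\big(-\frac12\kappa^2\xi^2u^2e^{-2jL}\big)}{ue^{-jL}},
\qquad
G_t(u):=1-\frac2\pi\int_0^\infty\frac{\sin t\xi}{\xi}\,e^{-\psi_u(\xi)}\dd\xi .
\]

\begin{thm}\label{thm:law}
In Theorem \ref{thm:main} let $\rho=k^{-1}$ and let $f$ be regular.
Then for every $t>0$,
\[
\Prob(|\epsilon|>t\tau)=G_t(\sigma/\tau)+o(1)\qquad(\tau\to0).
\]
The function $G_t$ is continuous and $G_t(k^{s+1}u)=G_t(u)$.
If
\[
d:=2\sum_{n\ge1}\Big[\big(1+4\pi^2n^2/L^2\big)\cosh(\pi^2n/L)\Big]^{-1/2}<1,
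\]
then for all $u,t>0$
\begin{equation}\label{eq:cauchy}
\Big|G_t(u)-\frac2\pi\arctan\frac{\kappa}{tL}\Big|\le\frac2\pi\log\frac1{1-d}.
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:law}.
In words, $\epsilon/\tau$ is asymptotically Cauchy with scale $\kappa/L$, up to a correction that is periodic in $\log\tau$.
The laws with characteristic function $e^{-\psi_u}$ are semistable of index one.
Approximation by a periodic family of semistable laws is familiar from the St Petersburg game and from sums of independent variables more generally \cite{ML,CM}.

\section{Assessment of \texttt{AdapTrap}}\label{sec:assess}

We now return to the method studied in \cite{FOPT}, at the standard choice of $\rho$.
Section \ref{sec:rough} gives numerical bounds for rough priors, and Section \ref{sec:smooth} shows what changes when $s>p$.

\subsection{Rough Integrands}\label{sec:rough}

The next result follows by evaluating \eqref{eq:cauchy}; see Appendix \ref{app:numbers}.

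\begin{cor}\label{cor:numbers}
Run \texttt{AdapTrap} with $k=2$, $\rho=\frac12$ and any $m\ge1$.
For every prior of \cite[Proposition 3.1]{FOPT}, and for Mat\'ern priors of order $\frac12$,
\[
0.320<F(\tau)<0.326\qquad\text{for all sufficiently small }\tau .
\]
For the integrated Wiener prior and for Mat\'ern priors of order $\frac32$, we have $0.04<F(\tau)<0.11$ for all sufficiently small $\tau$.
\end{cor}

These bounds do not involve $m$ or the amplitude of the prior.
Using more points in the local rule therefore does not make the method more reliable in the limit.

\subsection{Smooth Integrands}\label{sec:smooth}

The hypothesis $s<p$ cannot simply be dropped, as we prove in Appendix \ref{app:smooth}.

\begin{prop}\label{prop:smooth}
Run \texttt{AdapTrap} with $k\ge2$, $\rho=k^{-1}$ and $m\ge1$ on a Mat\'ern process of order $s>2$.
Then $F(\tau)\to0$ as $\tau\to0$.
If $2<s<4$, then $F(\tau)\asymp\tau^{(s-2)/(s+1)}$.
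\end{prop}

Even here the decay can be slow.
For the Mat\'ern process of order $\frac52$, whose paths are twice continuously differentiable, the rate is $\tau^{1/7}$.

\section{Conclusion}

The positivity of $F(\tau)$ was offered in \cite{FOPT} as evidence against a direct Bayesian analogue of \texttt{AdapTrap}.
We have shown that, under the standard splitting of the tolerance, this conflict between prior and method persists as $\tau\to0$.
It also extends to all recursive schemes with a linear error estimate and all Gaussian priors of smoothness below their order.
A slightly smaller $\rho$ removes it, at a rate that we have determined.

The borderline case $s=p$ has not been treated.
Nor have non-linear error estimates and globally adaptive subdivision, both of which are used in \texttt{QUADPACK} \cite{Gonnet}.

\appendix
\section*{Appendices}

The appendices are arranged in three parts:
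\begin{itemize}
\item Appendix \ref{app:main} establishes the required Gaussian estimates and proves Theorem \ref{thm:main}.
\item Appendix \ref{app:law} proves Theorem \ref{thm:law}.
\item Appendix \ref{app:trap} proves the results of Section \ref{sec:assess}.
\end{itemize}
The representation of a run as a tree, and conditioning on that tree, follow \cite{FOPT}.
Lower bounds by bump functions are standard in average-case analysis \cite{TWW,Ritter}; here they give a form of local nondeterminism \cite{Berman}.
The Fourier expansion in Appendix \ref{app:law} is the usual treatment of a harmonic sum \cite{FGD}.

\section{Average-Case Analysis of Recursive Quadrature}\label{app:main}

\subsection{Notation and Set-Up}

For $J\in\cJ_q$ define
\[
e_J:=\frac{\Delta_J}{h_q^{s+1}},\qquad r_J:=\frac{R_J}{h_q^{s+1}},\qquad
\delta_J=\delta_q:=\tau h_q^{\theta-s-1},\qquad n_q:=\frac{\delta_q}{h_q}.
\]
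The indicator that $J$ passes is $A_J:=\mathbf 1\{|e_J|<\delta_J\}$.
It is defined for every cell, visited or not.
Put $\bar\delta_J:=\min(1,\delta_J)$ and $\eta:=\min(\frac12,p-s)$.
We take $\tau<1$ and let $q_*$ be the least $q$ with $h_q^{s+1}\le\tau$, so that $h_{q_*}^{s+1}\asymp\tau$.

Two facts about Gaussian variables are used repeatedly.
A conditional standard deviation is the $L^2$ distance to the span of the conditioning variables.
Among normal laws with a given variance, the centred one gives most mass to $[-a,a]$.

\subsection{Covariance Estimates}

The first lemma says that most pairs of cells are nearly uncorrelated.

\begin{lem}\label{lem:upper}
For $\mu,\nu\in\cM_p$ there is $C$ such that, for all $q$, we have $\V[\mu_J]\le Ch_q^{2s+2}$ for $J\in\cJ_q$, and
\[
h_q^2\sum_{J,K\in\cJ_q}\frac{|\Cov[\mu_J,\nu_K]|}{h_q^{2s+2}}\le Ch_q^\eta .
\]
\end{lem}

\begin{proof}
Write $h=h_q$ and $N=1/h$, and list the cells from left to right as $J_0,\dots,J_{N-1}$.
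For $a\in\R^N$ let $P(u)=\sum_ja_je^{-\ii ju}$.
The measure $\sum_ja_j\mu_{J_j}$ lies in $\cM_p$ and has Fourier transform $hP(h\omega)\hat\mu(h\omega)$.
As $|\hat\mu(u)|\le C\min(1,|u|^p)$, condition \eqref{eq:A} gives
\[
h^{-2s-2}\,\V\Big[\sum_ja_j\mu_{J_j}\Big]\le C\int_\R|P(u)|^2\,\frac{\min(1,|u|^{2p})}{|u|^{2s+1}}\dd u .
\]
Taking $a$ to be a coordinate vector proves the first claim, since $0<s<p$.

In general, $P$ is $2\pi$-periodic, so the integral is at most $C\int_{-\pi}^{\pi}|P(u)|^2|u|^{2\eta-1}\dd u$.
Use $|P|^2\le N|a|^2$ on $|u|\le1/N$ and Parseval's identity on the rest.
This gives the bound $CN^{1-2\eta}|a|^2$, and the same holds for $\nu$.
Hence the covariance matrix of the $2N$ variables $\mu_J/h^{s+1}$, $\nu_J/h^{s+1}$ has operator norm at most $CN^{1-2\eta}$ and trace at most $CN$.
The squares of its entries therefore sum to at most $CN^{2-2\eta}$.
By Cauchy--Schwarz their absolute values sum to at most $CN^{2-\eta}$.
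\end{proof}

The second lemma gives non-degeneracy, uniformly over cells.

\begin{lem}\label{lem:lower}
\begin{enumerate}
\item[(a)] If the interior of $J$ is disjoint from the cells $K_1,\dots,K_n$, $n\ge0$, then $\sd(e_J\mid e_{K_1},\dots,e_{K_n})\ge c$, with $c$ independent of $n$.
\item[(b)] The covariance matrices of $(e_J,r_J)$, and of $(e_J,e_K)$ for distinct cells of any depths, have eigenvalues in $[c,C]$.
\item[(c)] Let $B$ be the event that the tree $T$ of visited cells is finite and has a leaf of length at least $h$ whose interior contains at most $M$ points that are atoms of some $\Delta_K$, $K\in T$. Then
\[
F(\tau)\ge\Prob(B)\,\Prob\big(|Z|>C_M\,\tau h^{-s-1}\big).
\]
\end{enumerate}
Parts (a) and (c) use only the left inequality in \eqref{eq:A}, and do not need $s<p$.
\end{lem}

\begin{proof}
For $\varphi\in C_c^\infty(\R)$ and $\mu\in\cM_p$, Fourier inversion, Cauchy--Schwarz and \eqref{eq:A} give
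\begin{equation}\label{eq:dual}
|\mu(\varphi)|\le C\|\varphi\|_{H^{s+1/2}(\R)}\sd(\mu(f)).
\end{equation}
Fix a smooth $\varphi_0\ge0$ supported in $(-1,1)$ with $\varphi_0(0)=1$.
The \emph{bump} $\varphi=\varphi_0((\cdot-x)/w)$ of radius $w\le1$ has $\|\varphi\|_{H^{s+1/2}}\le Cw^{-s}$.
Applying \eqref{eq:dual} to $\mu-\sum_ia_i\mu_i$ shows that, for $\mu,\mu_i\in\cM_p$,
\begin{equation}\label{eq:bump}
\mu_1(\varphi)=\dots=\mu_n(\varphi)=0\quad\Longrightarrow\quad
\sd\big(\mu(f)\mid\mu_1(f),\dots,\mu_n(f)\big)\ge cw^s|\mu(\varphi)| .
\end{equation}
Below, $|J|$ is the length of $J$.

(a) As $\Delta\ne0$ annihilates affine functions, it has at least three atoms, and so one in $(0,1)$.
Centre a bump of radius $c|J|$ at the corresponding atom of $\Delta_J$, small enough to lie inside $J$ and avoid the other atoms.
Then $|\Delta_J(\varphi)|\ge c|J|$ and $\Delta_{K_i}(\varphi)=0$, so \eqref{eq:bump} applies.

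(b) The traces are bounded by Lemma \ref{lem:upper}, and $\sd(e_J)\ge c$ by (a).
It suffices to bound the determinants from below.
Some subinterval of $J$ of length $c|J|$ contains no atom of $\Delta_J$ or $Q_J$.
A bump there has $\Delta_J(\varphi)=0$ and $R_J(\varphi)=I(\varphi)\ge c|J|$, so $\sd(r_J\mid e_J)\ge c$.

For $(e_J,e_K)$, part (a) covers disjoint interiors, so let $J\subsetneq K$.
Let $D>0$ be the diameter of the support of $\Delta$.
The extreme atoms of $\Delta_K$ are $D|K|$ apart, while the support of $\Delta_J$ has diameter at most $D|K|/2$.
One of those atoms is thus at distance at least $D|K|/4$ from that support.
A bump of radius $c|K|$ centred at it gives $\sd(e_K\mid e_J)\ge c$.

(c) Fix a finite tree $T$ with such a leaf $J$.
The event that $T$ is the tree of visited cells is determined by $(\Delta_K)_{K\in T}$.
On this event $\epsilon=R_T(f)$, where $R_T\in\cM_p$ is the sum of the remainders over the leaves.
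Some subinterval of the interior of $J$, of length $c_M|J|$, contains no atom of $Q_J$ or of any $\Delta_K$, $K\in T$.
A bump there gives $\sd(R_T(f)\mid\Delta_K,K\in T)\ge c_Mh^{s+1}$.
So the conditional probability that $|R_T(f)|>\tau$ is at least $\Prob(|Z|>C_M\tau h^{-s-1})$.
Integrate over the event and sum over $T$.
\end{proof}

In particular, for $J\in\cJ_q$ we have $\sigma_J\asymp v_J\asymp h_q^{s+1}$ and $\alpha_J\asymp\delta_q$.
We may also write
\begin{equation}\label{eq:regress}
r_J=\beta_Je_J+u_J,\qquad|\beta_J|\le C,\qquad u_J\text{ independent of }e_J,\qquad\sd(u_J)=v_J/h_q^{s+1}\asymp1 .
\end{equation}

\begin{lem}\label{lem:prob}
\begin{enumerate}
\item[(a)] $\E A_J\asymp\bar\delta_J$ and $\E[|r_J|A_J]\le C\bar\delta_J$.
\item[(b)] If $J\ne K$, then $\E[(1+|r_J|)A_JA_K]\le C\bar\delta_J\bar\delta_K$.
\item[(c)] In the setting of Lemma \ref{lem:lower}(a), $\E[A_J\mid e_{K_1},\dots,e_{K_n}]\le C\delta_J$.
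\item[(d)] If $\delta_J\le1$, then $\E[A_Jg(R_J)]=\alpha_J\big(\E[g(v_JZ)]+O(\delta_J)\big)$, uniformly over measurable $g$ with $|g|\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $\sd(e_J)\asymp1$ and \eqref{eq:regress}, and (c) from Lemma \ref{lem:lower}(a).
By Lemma \ref{lem:lower}(b), the pair $(e_J,e_K)$ has density at most $Ce^{-c(x^2+y^2)}$, and $\E[|r_J|\mid e_J,e_K]\le C(1+|e_J|)(1+|e_K|)$.
Integration gives (b).
For (d), note that $\E A_J=\alpha_J(1+O(\delta_J^2))$.
By \eqref{eq:regress}, given any value of $e_J$ in $(-\delta_J,\delta_J)$, the law of $r_J$ is within $C\delta_J$ of that of $u_J$ in total variation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for $\theta\ne1$}

If $\theta<s+1$, then $\delta_q$ grows geometrically in $q$.
The probability that some cell of depth $q$ does not pass is at most $2k^qe^{-c\delta_q^2}$, which tends to zero.
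So the method terminates almost surely.
This argument includes $\theta=1$.

\begin{proof}[Proof of (i)]
Let $q$ be least with $n_q\ge\log(1/\tau)$.
As $n_q=\tau h_q^{\theta-s-2}$, for small $\tau$ we have $n_q\asymp\log(1/\tau)$ and $h_q\le\tau^c$.
Hence
\begin{equation}\label{eq:choice}
n_q\to\infty,\qquad n_q\delta_q=n_q^2h_q\to0,\qquad\tau h_q^{-s-1}=n_qh_q^{1-\theta}\to0 .
\end{equation}
Let $\Delta$ have $M_0$ atoms and fix an integer $j_0$ with $M_0k^{-j_0}\le\frac12$.
Call $J\in\cJ_q$ \emph{clean} if its interior contains no atom of any $\Delta_K$ with $K$ of depth less than $q-j_0$.
There are at most $M_0k^{q-j_0}$ such atoms, so at least half of the cells are clean.
The number $X$ of clean passing cells thus has $\E X\asymp n_q$.

Let $\varrho$ be the correlation of $e_J$ and $e_K$, where $J\ne K$.
Conditioning on $e_K$, and using the concavity of $a\mapsto\Prob(|Z|<a)$ and then Lemma \ref{lem:lower}(b), we get
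\[
\E[A_JA_K]\le(1-\varrho^2)^{-1/2}\,\E A_J\,\E A_K\le(1+C|\varrho|)\,\E A_J\,\E A_K .
\]
Lemma \ref{lem:upper} now yields $\V[X]\le Cn_q+Cn_q^2h_q^\eta$, so $\Prob(X>0)\to1$ by Chebyshev's inequality.

By Lemma \ref{lem:prob}(b), the probability that some cell of depth $q$ passes together with one of its ancestors is at most $Cn_q\sum_{q'<q}\delta_{q'}\le Cn_q\delta_q\to0$.
So with probability tending to one, some clean cell is a leaf.
The only visited cells that meet the interior of a leaf are itself and its ancestors.
Lemma \ref{lem:lower}(c) therefore applies with $M=(j_0+1)M_0$ and $h=h_q$, and \eqref{eq:choice} gives $F(\tau)\to1$.
\end{proof}

\begin{proof}[Proof of (iii)]
Put $w=h_{q_*}^{\theta-1}\asymp\tau^{(\theta-1)/(s+1)}$ and $\Lambda=\sum_J\alpha_J\Prob(v_J|Z|>\tau)$.
We have
\begin{equation}\label{eq:geom}
n_q\asymp w\,k^{(s+2-\theta)(q-q_*)},\qquad n_qh_q^{s+1}/\tau=w\,k^{-(\theta-1)(q-q_*)} .
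\end{equation}
Consequently
\begin{equation}\label{eq:levels}
\sum_{J\in\cJ_q}\alpha_J\min(1,v_J/\tau)\le Cw\,k^{-c|q-q_*|}.
\end{equation}
As $\Prob(v|Z|>\tau)\le\min(1,v/\tau)$, this gives $\Lambda\le Cw$.
The level $q_*$ alone gives $\Lambda\ge cw$.

Fix an integer $\ell\ge1$ and $\gamma\in(0,\frac12)$.
Let $\cW$ be the set of cells whose depth is within $\ell$ of $q_*$.
Let $B$ be the event that at least one of the following occurs: a cell of depth less than $q_*-\ell$ passes; two cells of $\cW$ pass; or $\sum_{q>q_*+\ell}\sum_{J\in\cJ_q}|R_J|A_J>\gamma\tau$.
Lemma \ref{lem:prob}(a,b), Markov's inequality and \eqref{eq:geom} give
\[
\Prob(B)\le Cw\,k^{-c\ell}/\gamma+C_\ell w^2 .
\]
Outside $B$ there are two possibilities.
Either no cell of $\cW$ passes and $|\epsilon|\le\gamma\tau$, or exactly one cell $J\in\cW$ passes, it is a leaf, and $|\epsilon-R_J|\le\gamma\tau$.
Write $H(t)=\sum_{J\in\cW}\Prob(A_J=1,\,|R_J|>t\tau)$.
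The union bound and Bonferroni's inequality give
\[
H(1+\gamma)-C_\ell w^2-\Prob(B)\le F(\tau)\le H(1-\gamma)+\Prob(B).
\]
On $\cW$ we have $\delta_J\to0$ uniformly, so by Lemma \ref{lem:prob}(d)
\[
H(t)=\sum_{J\in\cW}\alpha_J\Prob(v_J|Z|>t\tau)+o(w).
\]
For $t\ge\frac12$, the derivative of $\Prob(v|Z|>t\tau)$ in $t$ is at most $C\min(1,v/\tau)$ in modulus.
Thus \eqref{eq:levels} gives $|H(1\pm\gamma)-\Lambda|\le Cw(\gamma+k^{-c\ell})+o(w)$, and so
\[
\limsup_{\tau\to0}\frac{|F(\tau)-\Lambda|}{w}\le C\gamma+\frac{Ck^{-c\ell}}{\gamma}.
\]
Let $\ell\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of (iv)]
Here $\delta_q\le\tau$ for all $q$.
The leaves of a tree have disjoint interiors.
By Lemma \ref{lem:prob}(c), a given finite tree with $n$ leaves therefore occurs with probability at most $(C\tau)^n$.
A full $k$-ary tree with $n$ leaves has $(kn-1)/(k-1)<2n$ nodes, and is determined by which of them are leaves in preorder.
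So there are at most $4^n$ such trees, and for small $\tau$ those with $n\ge2$ have total probability $O(\tau^2)$.
The remaining tree consists of the root alone.
By Lemma \ref{lem:lower}(b), $\Prob(|\Delta(f)|<\tau)\asymp\tau$ and $\Prob(|\Delta(f)|<\tau,\,|R(f)|\le\tau)\asymp\tau^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for $\theta=1$}

In this case
\[
\delta_q=\tau h_q^{-s},\qquad n_q=\tau h_q^{-s-1}\asymp k^{(s+1)(q-q_*)},\qquad R_J/\tau=r_J/n_q\quad(J\in\cJ_q).
\]
The contribution of depth $q$ to $\Psi_\tau(\xi)$ is
\begin{equation}\label{eq:psilevel}
\asymp\min(n_q,\xi^2/n_q).
\end{equation}
The sequence $(n_q)$ is geometric with $n_0=\tau$, so
\begin{equation}\label{eq:linear}
\Psi_\tau(\xi)\le C|\xi|\ \text{ for all }\xi,\qquad\Psi_\tau(\xi)\ge c|\xi|\ \text{ for }|\xi|\ge\tau .
\end{equation}

Fix an integer $\ell\ge1$.
Let $\bar q$ be the least $q$ with $\delta_q\ge1$ and put $b=\bar q-\ell$, so that $k^{-s\ell}\le\delta_b\le k^{-s(\ell-1)}$.
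Since $q_*=\log_k(1/\tau)/(s+1)+O(1)$ and $\bar q=\log_k(1/\tau)/s+O(1)$, we may assume that $0<q_*-\ell$ and $q_*+\ell<b$.
Let
\[
S_q:=\sum_{J\in\cJ_q}R_JA_J .
\]
Steps 1--4 show that $\epsilon$ can be replaced by $\sum_{|q-q_*|\le\ell}S_q$, and Step 5 finds the law of this sum.
The constants in Steps 1--3 do not depend on $\ell$.

\paragraph{Step 1: Removing the ancestors.}
For $K\in\cJ_b$ let
\[
Y_K:=\sum_{J\subseteq K}R_JA_J\prod_{J\subsetneq J'\subseteq K}(1-A_{J'}),
\]
the error that the recursion would make if started at $K$.
The series converges absolutely, because $\sum_J\E|R_J|\le C\sum_qh_q^s<\infty$.
Put $\hat\epsilon=\sum_{q<b}S_q+\sum_{K\in\cJ_b}Y_K$.
Each term $R_J$ of $\epsilon$ occurs in $\hat\epsilon$.
Any other term of $\hat\epsilon$ belongs to a passing cell with a passing ancestor of depth less than $b$.
By Lemma \ref{lem:prob}(b), and as $h_q^s=\tau/\delta_q$,
\[
\frac{\E|\epsilon-\hat\epsilon|}{\tau}\le C\sum_{q\ge0}\min(1,\delta_q^{-1})\min(\delta_q,\delta_b)\le C\ell\,k^{-s\ell}.
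\]
For the last inequality, the ranges $q\le b$ and $q\ge\bar q$ each contribute at most $C\delta_b$, and each level between them contributes $\delta_b$.

\paragraph{Step 2: The coarse levels.}
By Lemma \ref{lem:prob}(a), the sum $\sum_{q<q_*-\ell}S_q$ is non-zero with probability at most $C\sum_{q<q_*-\ell}n_q\le Ck^{-\ell}$.

\paragraph{Step 3: The intermediate levels.}
Let $q_*+\ell<q<b$, so that $\delta_q\le1$.
By \eqref{eq:regress},
\[
\frac{S_q}\tau=\frac1{n_q}\sum_{J\in\cJ_q}\beta_Je_JA_J+\frac1{n_q}\sum_{J\in\cJ_q}u_JA_J .
\]
The first term has $L^1$ norm at most $Cn_q^{-1}h_q^{-1}\delta_q^2=C\delta_q$.

For the second, take $J\ne K$.
Let $\chi_{JK}\le C$ be the largest modulus of a covariance between one of $e_J,r_J$ and one of $e_K,r_K$.
Let $\Gamma$ be the covariance matrix of $z=(e_J,e_K)^\top$, and put $a_J=\E[u_Jz]$ and $a_K=\E[u_Kz]$.
As $u_J$ is independent of $e_J$, and $u_K$ of $e_K$, both vectors have norm at most $C\chi_{JK}$.
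Gaussian conditioning gives
\[
\E[u_Ju_K\mid z]=\Cov[u_J,u_K]-a_J^\top\Gamma^{-1}a_K+(a_J^\top\Gamma^{-1}z)(a_K^\top\Gamma^{-1}z).
\]
When both cells pass we have $|z|\le2$, so by Lemma \ref{lem:lower}(b) this is at most $C\chi_{JK}$ in modulus.
Therefore $|\E[u_Ju_KA_JA_K]|\le C\chi_{JK}\delta_q^2$, while $\E[u_J^2A_J]\le C\delta_q$.
Summing with Lemma \ref{lem:upper},
\[
\E\Big[\Big(\frac1{n_q}\sum_{J\in\cJ_q}u_JA_J\Big)^2\Big]\le\frac C{n_q}+Ch_q^\eta .
\]
Thus $\E|S_q|/\tau\le C(\delta_q+n_q^{-1/2}+h_q^{\eta/2})$.
All three terms are geometric in $q$, so
\[
\frac1\tau\sum_{q_*+\ell<q<b}\E|S_q|\le C\big(k^{-s\ell}+k^{-\ell/2}+h_{q_*}^{\eta/2}\big).
\]

\paragraph{Step 4: The fine levels.}
We show that $\tau^{-1}\sum_KY_K\to0$ in $L^1$ for fixed $\ell$.
Put $y_K=Y_K/h_b^{s+1}$.
As $\tau=\delta_bh_b^s$ and $\delta_b\ge k^{-s\ell}$, it suffices to show that the average $h_b\sum_Ky_K$ tends to zero in $L^1$.
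Let $y_K^{(j)}$ keep only the terms of depth at most $b+j$.
Then $\E|y_K-y_K^{(j)}|\le Ck^{-sj}$, so it is enough to treat $y_K^{(j)}$ for fixed $j$.
Constants may now depend on $j$ and $\ell$.

Let $X_K$ be the vector of all $(e_J,r_J)$ with $J\subseteq K$ of depth at most $b+j$, ordered by relative position in $K$.
Since $\delta_{b+i}=k^{si}\delta_b$, we have $y_K^{(j)}=g(X_K,\delta_b)$ for a function $g$ that depends on neither $K$ nor $\tau$.
This function is odd in its first argument and satisfies $|g(x,\delta)|\le C|x|$.
It is jointly continuous except where the modulus of an $e$-coordinate equals its threshold.

\medskip\noindent\textbf{Claim:}
For each $\gamma>0$ there is $\gamma'>0$, independent of $\tau$, such that $|\E[y_K^{(j)}y_{K'}^{(j)}]|\le\gamma$ whenever all covariances between $X_K$ and $X_{K'}$ have modulus at most $\gamma'$.

\medskip
Suppose not, and take a sequence of counterexamples with $\gamma'\to0$.
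The covariance matrices are bounded and $\delta_b$ lies in a compact subset of $(0,\infty)$.
Along a subsequence, $\delta_b\to\delta$ and $(X_K,X_{K'})$ converges in law to a pair $(X,X')$ of independent centred Gaussian vectors.
Their $e$-coordinates have positive variance, so they almost surely avoid the discontinuities of $g$.
The products $|X_K||X_{K'}|$ are bounded in $L^2$, hence uniformly integrable.
The expectations thus converge to $\E[g(X,\delta)]\,\E[g(X',\delta)]$, which vanishes because $g$ is odd.
This contradiction proves the claim.

Each coordinate of $X_K$ equals $\mu_K/h_b^{s+1}$ for a measure $\mu$ in a fixed finite subset of $\cM_p$.
By Lemma \ref{lem:upper} and Markov's inequality, the claim applies to all but a fraction $O(h_b^\eta/\gamma')$ of the pairs $(K,K')$.
For the other pairs the expectation is bounded.
Hence $\limsup\E[(h_b\sum_Ky_K^{(j)})^2]\le\gamma$ for every $\gamma>0$, as required.

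\paragraph{Step 5: The critical levels.}
Fix $\xi$, and let constants depend on $\ell$.
Let $\cW$ be the set of cells whose depth is within $\ell$ of $q_*$, and put $W_J=A_J(e^{\ii\xi R_J/\tau}-1)$.
Then
\[
\exp\Big(\frac{\ii\xi}\tau\sum_{|q-q_*|\le\ell}S_q\Big)=\prod_{J\in\cW}(1+W_J).
\]
We first show that the factors may be treated as independent, that is,
\begin{equation}\label{eq:indep}
\E\prod_{J\in\cW}(1+W_J)-\prod_{J\in\cW}(1+\E W_J)=\sum_{\emptyset\ne U\subseteq\cW}D_U\to0,
\quad D_U:=\E\prod_{J\in U}W_J-\prod_{J\in U}\E W_J .
\end{equation}
Group $\cW$ into $N=k^{q_*-\ell}$ \emph{blocks}, according to the containing cell of depth $q_*-\ell$.
Each block has $M=1+k+\dots+k^{2\ell}$ cells.
Also $N\to\infty$, and $\delta_J\asymp1/N$ on $\cW$.

At most $(2^MN)^j/j!$ sets $U$ meet exactly $j$ blocks, and each has $|U|\le Mj$.
Cells in different blocks have disjoint interiors.
Choosing one cell of $U$ in each block and applying Lemma \ref{lem:prob}(c) repeatedly gives $|D_U|\le(C/N)^j$.
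These sets therefore contribute at most $C^j/j!$ in total.
By dominated convergence, it suffices to show that their contribution tends to zero for each fixed $j$.

If $|U|>j$, choose two cells in one block and one in each other block.
Lemma \ref{lem:prob}(b,c) gives $|D_U|\le(C/N)^{j+1}$, so these sets contribute $O(1/N)$.

Now let $|U|=j$ and fix a small $\gamma>0$.
Apply Lemma \ref{lem:upper} at depth $q_*-\ell$, as in Step 4.
For all but $o(N^j)$ of these sets, every covariance between $(e_J,r_J)$ and $(e_K,r_K)$, for distinct $J,K\in U$, has modulus at most $\gamma$.
The exceptional sets contribute $o(1)$.
For any other set, join the covariance matrix of $(e_J,r_J)_{J\in U}$ to its $2\times2$ block-diagonal part by a line segment.
By Lemma \ref{lem:lower}(b), the eigenvalues stay in a fixed compact subset of $(0,\infty)$ along the segment, provided $\gamma$ is small in terms of $j$.
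Differentiating the Gaussian density along the segment shows that the densities at its two ends differ by at most $C_j\gamma e^{-c|x|^2}$ at $x\in\R^{2j}$.
The product $\prod_{J\in U}W_J$ is bounded by $2^j$ and vanishes unless every $|e_J|<\delta_J$.
Hence $|D_U|\le C_j\gamma N^{-j}$, and these sets contribute at most $C_j\gamma$.
Letting $\gamma\to0$ proves \eqref{eq:indep}.

By Lemma \ref{lem:prob}(d), $\E W_J=-\alpha_J(1-e^{-\xi^2v_J^2/(2\tau^2)})+O(N^{-2})$, and this is $O(1/N)$.
As $|\cW|=MN$,
\[
\prod_{J\in\cW}(1+\E W_J)=\exp\Big(-\sum_{J\in\cW}\alpha_J\big(1-e^{-\xi^2v_J^2/(2\tau^2)}\big)\Big)+o(1).
\]
By \eqref{eq:psilevel}, the sum in the exponent differs from $\Psi_\tau(\xi)$ by at most $C(1+\xi^2)k^{-\ell}$, with $C$ independent of $\ell$.

\paragraph{Step 6: Conclusion.}
Steps 1--5 give, with $C$ independent of $\ell$,
\[
\limsup_{\tau\to0}\big|\E[e^{\ii\xi\epsilon/\tau}]-e^{-\Psi_\tau(\xi)}\big|\le C(1+\xi^2)\big(\ell k^{-s\ell}+k^{-\ell/2}\big).
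\]
Letting $\ell\to\infty$ proves \eqref{eq:cf}.

For the remaining claims write $X=\epsilon/\tau$ and $\phi(\xi)=\E[\cos\xi X]$.
We use \eqref{eq:cf}, \eqref{eq:linear} and dominated convergence.
The truncation inequality for characteristic functions gives
\[
\Prob(|X|>t)\le\frac t2\int_{-2/t}^{2/t}(1-\phi(\xi))\dd\xi\le\frac Ct+o(1).
\]
Since $1-\cos x\ge x^2/3$ for $|x|\le1$, we have $\E[X^2\mathbf 1\{|X|\le t\}]\le3t^2(1-\phi(1/t))\le Ct+o(1)$.
For $0<\gamma\le1\le t$ it follows that
\[
\frac{c\gamma}t-o(1)\le1-\phi(\gamma/t)\le\frac{C\gamma^2}t+2\,\Prob(|X|>t)+o(1).
\]
A small fixed $\gamma$ gives the lower bound in \eqref{eq:tails}, and in particular $\liminf F(\tau)>0$.
Finally,
\[
1-F(\tau)\ge\E[(1-|X|)_+]=\frac1{2\pi}\int_\R\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2\phi(\xi)\dd\xi
\ge\frac1{2\pi}\int_\R\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^2e^{-C|\xi|}\dd\xi-o(1),
\]
so $\limsup F(\tau)<1$.
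This completes the proof of Theorem \ref{thm:main}. \qed

\section{The Limit Law}\label{app:law}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Shifting the summation index shows that $\psi_{e^Lu}=\psi_u$.
The term of $\psi_u(\xi)$ with $x=ue^{-jL}$ is $\asymp\min(1/x,\xi^2x)$.
So the series converges locally uniformly, $\psi_u(\xi)$ is jointly continuous, and $\psi_u(\xi)\asymp|\xi|$ uniformly in $u$.
The continuity and periodicity of $G_t$ follow.

Take $u=\sigma/\tau$, so that $ue^{-qL}=\sigma h_q^{s+1}/\tau=\sigma/n_q$.
For $|q-q_*|\le\ell$, condition \eqref{eq:B} shows that the contribution of depth $q$ to $\Psi_\tau(\xi)$ differs by $o(1)$ from the term $j=q$ of $\psi_u(\xi)$.
The other terms of both series total at most $C(1+\xi^2)k^{-\ell}$.
Hence $\Psi_\tau(\xi)-\psi_{\sigma/\tau}(\xi)\to0$.

Any sequence $\tau\to0$ has a subsequence along which $\log(\sigma/\tau)$ converges modulo $L$, say to $\log u_0$.
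Along it, \eqref{eq:cf} and L\'evy's continuity theorem show that $\epsilon/\tau$ converges in law to a variable with characteristic function $e^{-\psi_{u_0}}$.
This function is integrable, so the limit has a density.
By Fourier inversion its mass outside $[-t,t]$ is $G_t(u_0)$.
Also $G_t(\sigma/\tau)\to G_t(u_0)$ along the subsequence, which proves the first assertion.

For \eqref{eq:cauchy}, let $g(y)=e^{-y}(1-\exp(-e^{2y}/2))$, so that for $\xi>0$
\[
\psi_u(\xi)=\sqrt{2/\pi}\;\kappa\xi\sum_{j\in\mathbb Z}g\big(\log(\kappa\xi u)-jL\big).
\]
Substituting $x=e^{2y}/2$ and writing $z=-(1+\ii\omega)/2$, we find
\[
\hat g(\omega)=2^{z-1}\int_0^\infty x^{z-1}(1-e^{-x})\dd x=-2^{z-1}\Gamma(z).
\]
In particular $\hat g(0)=\sqrt{\pi/2}$.
The identity $|\Gamma(-\frac12+\ii y)|^2=\pi/[(\frac14+y^2)\cosh\pi y]$ gives
\[
|\hat g(\omega)|/\hat g(0)=\big[(1+\omega^2)\cosh(\pi\omega/2)\big]^{-1/2}.
\]
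The $L$-periodisation of $g$ is continuous, and its Fourier coefficients $\hat g(2\pi n/L)/L$ are absolutely summable.
It therefore equals its Fourier series.
With $a=\kappa/L$ this yields $|\psi_u(\xi)-a\xi|\le d\,a\xi$, and so
\[
\int_0^\infty\frac{|e^{-\psi_u(\xi)}-e^{-a\xi}|}{\xi}\dd\xi\le\int_0^\infty\frac{e^{-(1-d)a\xi}-e^{-a\xi}}{\xi}\dd\xi=\log\frac1{1-d}.
\]
Since $1-\frac2\pi\int_0^\infty\xi^{-1}\sin(t\xi)e^{-a\xi}\dd\xi=\frac2\pi\arctan(a/t)$, we obtain \eqref{eq:cauchy}.
\end{proof}

\section{Details for \texttt{AdapTrap}}\label{app:trap}

\subsection{Proof of Corollary \ref{cor:numbers}}\label{app:numbers}

By Section \ref{sec:priors}, it suffices to compute $\kappa$ for the Wiener and integrated Wiener processes.
In both cases $(\Delta_J,R_J)$ is a sum of $m$ independent and identically distributed contributions, one from each panel of $T_m$.
By scaling we may thus use the single panel $[0,2]$, with nodes $0,1,2$.
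Let $W$ be a Wiener process and let $\{x\}$ be the fractional part of $x$.

If $f=W$, then
\[
\Delta(f)=\frac12\int_0^2\operatorname{sign}(1-x)\dd W(x),\qquad R(f)=\int_0^2\Big(\frac12-\{x\}\Big)\dd W(x).
\]
These are uncorrelated, with variances $\frac12$ and $\frac16$, so $\kappa^2=\frac13$.
Here $L=\frac32\log2$ and $\frac2\pi\arctan(\kappa/L)\in(0.3226,0.3228)$; to five decimals it is $0.32270$.
The terms $n=1$ and $n=2$ contribute less than $0.00402$ and $0.00002$ to $d$.
By $\cosh x\ge e^x/2$, the others contribute less than $10^{-6}$ in total.
So $d<0.00405$ and the right side of \eqref{eq:cauchy} is less than $0.00259$.
Theorem \ref{thm:law} with $t=1$ gives the first claim.

If $f'=W$, then
\[
\Delta(f)=-\frac12\int_0^2\min(x,2-x)\dd W(x),\qquad R(f)=-\frac12\int_0^2\{x\}(1-\{x\})\dd W(x).
\]
The variances are $\frac16$ and $\frac1{60}$ and the covariance is $\frac1{24}$, so $\kappa^2=6(\frac1{60}-\frac1{96})=\frac3{80}$.
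Here $L=\frac52\log2$ and $\frac2\pi\arctan(\kappa/L)\in(0.0708,0.0709)$.
The terms $n=1$, $n=2$ and $n\ge3$ contribute less than $0.0437$, $0.0014$ and $0.0001$ to $d$.
So the right side of \eqref{eq:cauchy} is less than $0.03$, which gives the second claim. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

Now $\V[\mu(f)]\asymp\int|\hat\mu(\omega)|^2(1+\omega^2)^{-s-1/2}\dd\omega$ for all $\mu$.
Let $J$ have length $h$.
Since $|\hat\Delta(u)|\le Cu^2$ and $s>2$, we have $\sigma_J\le Ch^3$.
A fixed $\varphi\in C_c^\infty(\R)$ equal to $x^2$ on $[0,1]$ has $\Delta_J(\varphi)=-h^3/(8m^2)$, so \eqref{eq:dual} gives $\sigma_J\ge ch^3$.
The local tolerance is $\tau h$.
Hence the method terminates almost surely, as before, and
\[
\E A_J\asymp\min(1,\tau h^{-2}).
\]

\paragraph{Upper bound.}
Choose $t\in(2,4)$ with $t\le s$.
The measure $R'=R-\Delta/3$ is the remainder of the composite Simpson rule, so it lies in $\cM_4$.
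The right inequality in \eqref{eq:A} holds with $t$ in place of $s$, and the first part of Lemma \ref{lem:upper} gives $\sd(R'_J)\le Ch^{t+1}$.
Regressing $R_J'$ on $\Delta_J$, and using $\E[|Z|\mid|Z|<a]\le1$, we get $\E[|R'_J|A_J]\le Ch^{t+1}\,\E A_J$.

The values $|\Delta_J|$ sum to less than $\tau$ over the leaves.
So $|\epsilon|>\tau$ implies $\sum_J|R'_J|A_J>\frac23\tau$, and hence $\sum_J\min(1,|R'_J|/\tau)A_J>\frac23$.
By Markov's inequality,
\[
F(\tau)\le C\sum_{q\ge0}\tau h_q^{-3}\min\big(1,h_q^{t+1}/\tau\big)\le C\tau^{(t-2)/(t+1)} .
\]
This tends to zero, and for $s<4$ we may take $t=s$.

\paragraph{Lower bound.}
Let $h=h_{q_*}$ and let $X$ count the passing cells of depth $q_*$.
For small $\tau$ we have $\E X\asymp\tau h^{-3}\asymp\tau^{(s-2)/(s+1)}$.
For distinct cells of this depth, Lemma \ref{lem:lower}(a) gives
\[
\E[A_JA_K]\le C\tau h^{-s}\,\E A_K\le Ch\,\E A_K .
\]
Thus $\E[X^2]\le C\,\E X$, and $\Prob(X>0)\ge(\E X)^2/\E[X^2]\ge c\,\E X$.
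If $X>0$, the tree has a leaf of length at least $h$.
The grids of \texttt{AdapTrap} are nested, so the interior of this leaf contains only $2m-1$ nodes.
Lemma \ref{lem:lower}(c) now gives $F(\tau)\ge c\tau^{(s-2)/(s+1)}$. \qed

\end{document}
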